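\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{Convergence of the Semi-Relaxed Information Bottleneck Algorithm: A Direct Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Information Bottleneck (IB) problem asks for the most compressed description of a source that keeps a prescribed amount of relevant information. Chen et al.\ compute it by the Alternating Bregman Projection (ABP) algorithm and state that the iterates converge to a local minimum. Their convergence argument has a gap, and we show by examples that local minimality is false. We give a short proof of a corrected theorem. For every finite source and every positive threshold, the encoder, its output marginal, and the decoder of each symbol of positive limiting probability converge. The limit satisfies the Karush--Kuhn--Tucker (KKT) conditions for all but finitely many thresholds, and this exception cannot be removed. The proof uses one divergence identity and the fact that functions defined from exponentials and logarithms do not oscillate. Convergence requires no gradient estimate, no positivity of the channel and no bound on the multipliers.
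\end{abstract}

\section{Introduction}

In the Information Bottleneck (IB) problem of Tishby, Pereira and Bialek \cite{TPB}, an observation $X$ is compressed into a variable $T$ that should remain informative about a target $Y$. With $Y\leftrightarrow X\leftrightarrow T$ a Markov chain, the tradeoff is described by the relevance-compression function
\begin{equation}\label{RI}
R(I)=\min_{P_{T|X}}\{I(T;X):\ I(T;Y)\ge I\}.
\end{equation}

The Blahut--Arimoto iteration of \cite{TPB} and the ADMM method of \cite{HE} fix the multiplier of the constraint, so a search is needed to meet a given threshold. The Alternating Bregman Projection (ABP) algorithm of Chen, Wu, Ye, Wu, Zhang and Wu \cite{ABP} recomputes the multiplier at every step, as was done for rate-distortion functions in \cite{CBA}. Its main guarantee \cite[Theorem 2]{ABP} is that the iterates converge to a local minimum. Two steps of the proof are not justified. Pinsker's inequality gives summability of the \emph{squared} increments, from which summability of the increments is inferred; the sequence $\sin\log n$ shows that this does not follow. Local minimality is then inferred from the KKT conditions, although the problem is not convex. We know of no complete earlier proof that the ABP iterates converge.

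The usual way to close such a gap is to bound a gradient by the step and apply a Kurdyka--\L ojasiewicz inequality \cite{Kur,AMA}. Bolte and Pauwels \cite{BP} do this for constrained majorization methods under a qualification assumption. For entropic updates, Chen and So \cite{CS} treat continuously differentiable objectives under linear constraints; see also \cite{CFS}. The closest work is that of Salek and Hayashi \cite{SH} on a wiretap iteration. They prove convergence for strictly positive channels by using square-root coordinates, and note that a fixed point need not be a local minimum. These hypotheses do not cover ABP: the constraint is nonconvex, the channel may have zeros, and the multipliers can diverge.

In this paper, we bound the descent from below directly. A single identity gives the descent formula of \cite{ABP} and also compares an iterate with any nearby encoder. If the descent were too small, this comparison would make a divergence grow linearly along a certain curve, whereas it can only grow quadratically or stay bounded. The multiplier cancels from the argument, and boundary limits need no separate treatment. The only deep result used is Wilkie's theorem on the real exponential field \cite{Wil}. The identity is of the kind introduced by Csisz\'ar and Tusn\'ady \cite{CT}. The curve of nearly worst points is taken from Kurdyka \cite{Kur}, the square roots appear in \cite{CS,SH}, and the final summation is \L ojasiewicz's, in the discrete form of \cite{AMA}.

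Our Theorem~\ref{main} differs from the statement in \cite{ABP} in two respects. First, local minimality is replaced by the KKT conditions outside a finite set of thresholds. Section~\ref{examples} shows that both the replacement and the exception are needed. Second, if the probability of a symbol of $T$ tends to zero, we do not prove that the conditional law of $Y$ given that symbol converges. In the limit this law is conditioned on a null event, and it enters neither the objective nor the constraint. The joint law of $(X,Y,T)$ always converges.

\section{Problem Formulation}

Let $i\le M$, $j\le N$ and $k\le K$ index the fixed finite alphabets of $X$, $T$ and $Y$. As in \cite{ABP}, write $p_i=P_X(i)$, $q_k=P_Y(k)$, $s_{ki}=P_{Y|X}(k|i)$ and $\hat I=I-H(Y)$. After deleting null symbols we have $p_i,q_k>0$; the $s_{ki}$ may vanish. We assume that $I>0$ and that \eqref{RI} is feasible.

An \emph{encoder} is a stochastic matrix $w_{ji}=P_{T|X}(j|i)$. It induces a marginal and a decoder,
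\[
r_j(\bw)=\sum_i p_iw_{ji},\qquad z_{kj}(\bw)=\frac{1}{r_j(\bw)}\sum_i p_iw_{ji}s_{ki},
\]
where the column $\bz_j(\bw)$ is arbitrary if $r_j(\bw)=0$. Terms of weight zero are omitted from all sums. Put
\[
F(\bw)=I(T;X),\qquad S(\bw)=I(T;Y)-I .
\]
Both functions are continuous, $F$ is convex, and \eqref{RI} minimizes $F$ subject to $S\ge0$. By data processing, $F\ge I$ on the feasible set. For two encoders we abbreviate $D(\bv\Vert\bw)=\sum_ip_iD(\bv_i\Vert\bw_i)$.

\section{Semi-Relaxed IB Model}

The model of \cite{ABP} treats $\br$ and the columns of $\bz$ as free probability vectors. With $d_{ij}=-\sum_ks_{ki}\log z_{kj}$, it reads
\begin{equation}\label{SR}
\min_{\bw,\br,\bz}\ f(\bw,\br):=\sum_{i,j}p_iw_{ji}\log\frac{w_{ji}}{r_j}
\quad\text{s.t.}\quad g(\bw,\bz):=-\sum_{i,j}p_iw_{ji}d_{ij}-\hat I\ge0 .
\end{equation}
Splitting the logarithms gives the classical formulas
\begin{equation}\label{var}
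f(\bw,\br)=F(\bw)+D(\br(\bw)\Vert\br),\qquad g(\bw,\bz)=S(\bw)-B(\bw,\bz),
\end{equation}
where $B(\bw,\bz)=\sum_jr_j(\bw)D(\bz_j(\bw)\Vert\bz_j)\ge0$. They yield \cite[Theorem 1]{ABP} without any multipliers.

\begin{theorem}
A triple is optimal for \eqref{SR} if and only if $\bw$ is optimal for \eqref{RI}, $\br=\br(\bw)$, and $\bz_j=\bz_j(\bw)$ whenever $r_j>0$.
\end{theorem}
\begin{proof}
By \eqref{var}, $f\ge F$ and $g\le S$, with equalities at the induced marginal and decoder. This proves sufficiency. It also shows that an optimal triple has $\bw$ optimal and $\br=\br(\bw)$. Then $S(\bw)=0$, since otherwise mixing $\bw$ slightly with a constant encoder would lower $F$ and keep feasibility. Hence $B(\bw,\bz)=0$.
\end{proof}

Write $Z_i=\sum_jr_je^{-\lambda d_{ij}}$, with $e^{-\infty}=0$. We use the KKT conditions of \eqref{SR} in their exponential form, which remains meaningful on the boundary: $\br$ and $\bz$ are induced by $\bw$, and
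\begin{equation}\label{KKT}
\lambda>0,\qquad S(\bw)=0,\qquad w_{ji}=\frac{r_je^{-\lambda d_{ij}}}{Z_i},\qquad
\sum_i\frac{p_ie^{-\lambda d_{ij}}}{Z_i}\le1\ \text{ if }r_j=0 .
\end{equation}

\section{The Alternating Bregman Projection Algorithm}

\subsection{Algorithm and Well-Posedness}

Given positive $\br$ and $\bz$, let $w[\lambda]_{ji}=r_je^{-\lambda d_{ij}}/Z_i$. One ABP step consists of two operations.
\begin{enumerate}
\item Find $\lambda$ with $g(\bw[\lambda],\bz)=0$, and set $\bw^+=\bw[\lambda]$.
\item Set $\br^+=\br(\bw^+)$ and $\bz^+=\bz(\bw^+)$.
\end{enumerate}
A \emph{run} starts from any positive $(\br^{(0)},\bz^{(0)})$ for which the first root exists. Step $n$ produces $\lambda^{(n)},\bw^{(n)},\br^{(n)},\bz^{(n)}$.

The function $\lambda\mapsto g(\bw[\lambda],\bz)$ is at most $S(\bw[0])=-I$ at zero, and tends to $\max_{\bv}g(\bv,\bz)$ as $\lambda\to\infty$. Its derivative is the $p$-average of the variances of $j\mapsto d_{ij}$ under $\bw[\lambda]$, which is positive unless $g(\cdot,\bz)$ is constant. So a root, if it exists, is unique, simple and positive. By \eqref{var}, $\bw^+$ then lies in
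\[
\cW=\{\bw:\ w_{ji}>0\text{ for all }i,j,\ \ S(\bw)\ge0\}.
\]
If $(\br,\bz)$ is induced by some $\bw\in\cW$, the affine function $g(\cdot,\bz)$ is negative at $\bw[0]$ and nonnegative at the relative interior point $\bw$. Its maximum is therefore positive, and the root exists. Thus a run never breaks down, and from $\bw^{(1)}$ on it iterates a map $\bw\mapsto\bw^+$ of $\cW$ into itself.

\subsection{Convergence Analysis}

Let $\Delta(\bw)=F(\bw)-F(\bw^+)$ denote the descent. Square roots and inequalities of matrices are taken entrywise.

\begin{lemma}\label{compare}
Let $\bw\in\cW$ have marginal $\br$, decoder $\bz$ and multiplier $\lambda$. Then
\begin{equation}\label{descent}
\Delta(\bw)=\lambda S(\bw)+D(\bw\Vert\bw^+)+D(\br^+\Vert\br).
\end{equation}
If $\bv\in\cW$ satisfies $\bv\le2\bw$ and $S(\bv)\le2S(\bw)$, then
\begin{equation}\label{near}
\big|\lambda B(\bv,\bz)-\big(F(\bw)-F(\bv)\big)\big|\le4\Delta(\bw)+18\Vert\sqrt{\bv}-\sqrt{\bw}\Vert_2^2 .
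\end{equation}
\end{lemma}
\begin{proof}
By the formula for $\bw^+$, the quantity $f(\bv,\br)-\lambda g(\bv,\bz)-D(\bv\Vert\bw^+)$ does not depend on the encoder $\bv$. Evaluating it at $\bv=\bw^+$ and using \eqref{var}, we get
\begin{equation}\label{identity}
F(\bv)+D(\br(\bv)\Vert\br)+\lambda B(\bv,\bz)-\lambda S(\bv)-D(\bv\Vert\bw^+)=F(\bw^+)+D(\br^+\Vert\br).
\end{equation}
The case $\bv=\bw$ is \eqref{descent}. Subtracting this case from \eqref{identity} gives
\[
\lambda B(\bv,\bz)-\big(F(\bw)-F(\bv)\big)
=\big[\lambda S(\bv)+D(\bv\Vert\bw^+)\big]-\big[\lambda S(\bw)+D(\bw\Vert\bw^+)+D(\br(\bv)\Vert\br)\big].
\]
A divergence is a sum of terms $\kappa(a,b)=a\log(a/b)-a+b$. For $0<a\le2b$ and $c>0$,
\begin{equation}\label{scalar}
(\sqrt a-\sqrt b)^2\le\kappa(a,b)\le\frac{(a-b)^2}{b}\le6(\sqrt a-\sqrt b)^2,
\qquad \kappa(a,c)\le4\kappa(b,c)+\frac{3(a-b)^2}{b}.
\end{equation}
The first two inequalities follow from $\log x\le x-1$ for all $a,b>0$, and the third from $(1+\sqrt2)^2<6$. For the last, $\kappa(a,c)-4\kappa(b,c)$ is largest at $c=(4b-a)/3\ge2b/3$, where it is at most $(a-c)^2/c\le3(a-b)^2/b$. By \eqref{descent}, \eqref{scalar} and $D(\br(\bv)\Vert\br)\le D(\bv\Vert\bw)$, each of the two brackets lies between zero and the right side of \eqref{near}.
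\end{proof}

A set or function is called \emph{definable} if it can be described by a formula built from real constants, $+$, $\times$, $<$, $\exp$, logical connectives and quantifiers over real variables. Logarithms, infima and derivatives preserve definability. In particular $\cW$, $F$, $S$ and $\Delta$ are definable, since $\lambda$ is the unique root of an explicit equation. We use Wilkie's theorem (F1) \cite{Wil} and two of its standard consequences \cite[Chs.~3, 6, 7]{vdD}.
\begin{itemize}
\item[(F1)] A definable subset of $\mathbb R$ is a finite union of points and intervals.
\item[(F2)] A definable family of nonempty sets has a definable selection.
\item[(F3)] A definable real function on $(0,\tau)$ is, on some smaller interval $(0,\tau')$, of class $C^1$ and either constant or strictly monotone. In particular, it has a limit in $[-\infty,\infty]$ at $0$.
\end{itemize}
By (F3), a bounded definable function $u\ge0$ either has a positive limit at $0$ or is nondecreasing near $0$. In both cases, for each $C>1$,
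\begin{equation}\label{mono}
u(t')\le Cu(t)\quad\text{whenever $0<t'<t$ and $t$ is small enough.}
\end{equation}

\begin{lemma}\label{lower}
For every $F^*\in\mathbb R$ there are $\tau>0$ and a decreasing integrable function $\psi:(0,\tau)\to(0,\infty)$ such that
\[
\psi\big(F(\bw)-F^*\big)\sqrt{\Delta(\bw)}\ge1\quad\text{for all $\bw\in\cW$ with }0<F(\bw)-F^*<\tau .
\]
\end{lemma}
\begin{proof}
Throughout, $t>0$ is small and limits are taken as $t\to0$. By (F1), the level set $\{\bw\in\cW:F(\bw)=F^*+t\}$ is empty for all small $t$ or nonempty for all small $t$. Only the second case needs proof.

\emph{1) A curve of nearly worst points.}
Let $\mu(t)$ be the infimum of $\Delta$ on this level set, and let $\delta(t)=\mu(t)+t^2$. By (F2), choose a definable point $\bw(t)$ of the level set with $\Delta(\bw(t))\le\delta(t)$. Denote its marginal, decoder and multiplier by $\br(t)$, $\bz(t)$ and $\lambda(t)$. Set
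\[
\psi(t)=t^{-1/2}+\sum_{i,j}\Big|\frac{d}{dt}\sqrt{w_{ji}(t)}\Big| .
\]
Each $\sqrt{w_{ji}}$ is bounded and monotone, so $\psi$ is integrable. Since $\psi$ is definable and tends to infinity, it is decreasing, and $t\psi(t)\le\int_0^t\psi\to0$. If $\lim\delta\psi^2>0$, then $\mu\psi^2=\delta\psi^2-(t\psi)^2$ is bounded away from zero, and a constant multiple of $\psi$ proves the lemma. Suppose, for a contradiction, that $\delta\psi^2\to0$.

\emph{2) The divergence grows linearly.}
Put $h(t)=\sqrt{\delta(t)}/\psi(t)$. Then $h/t\le\sqrt\delta\,\psi=\delta/h\to0$. Define
\[
t_0=t,\qquad t_{m+1}=t_m-h(t_m).
\]
Since $h=o(t)$, the limit of $h'$ is zero, so $h(t_1)\sim h(t)$ by the mean value theorem. Hence $t-t_m\sim mh(t)$ and $t_m\sim t$ for each fixed $m\ge1$. Applying \eqref{mono} to $t\psi(t)$ gives $\psi(t_m)=O(\psi(t))$, and therefore
\[
\big\Vert\sqrt{\bw(t_m)}-\sqrt{\bw(t)}\big\Vert_2\le(t-t_m)\psi(t_m)=O(\sqrt\delta).
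\]
Again by \eqref{mono}, the pair $\bv=\bw(t_m)$, $\bw=\bw(t)$ satisfies the hypotheses of \eqref{near}. Writing $B_m=B(\bw(t_m),\bz(t))$, we obtain $\lambda(t)B_m=t-t_m+O(\delta)\sim mh(t)$. Thus $B_1>0$ and
\begin{equation}\label{linear}
B_m/B_1\to m\qquad\text{for every }m\ge1 .
\end{equation}

\emph{3) The divergence cannot grow linearly.}
By \eqref{mono} and \eqref{scalar},
\begin{equation}\label{hell}
\sum_{j,k}\xi_{kj}(m)^2\le B_m\le6\sum_{j,k}\xi_{kj}(m)^2,\qquad
\xi_{kj}(m)=\sqrt{r_j(t_m)}\,\Big|\sqrt{z_{kj}(t_m)}-\sqrt{z_{kj}(t)}\Big| .
\end{equation}
Discard the pairs for which $z_{kj}$ is constant near $0$. For any other pair, the functions
\[
a(t)=\sqrt{r_j(t)},\qquad b(t)=\Big|\sqrt{z_{kj}(t-h(t))}-\sqrt{z_{kj}(t)}\Big|
\]
are positive, bounded and definable. By (F3) and \eqref{mono}, the limits $\alpha=\lim a(t_1)/a(t)$ and $\beta=\lim b(t_1)/b(t)$ exist and lie in $[0,1]$. Since $z_{kj}$ is monotone, $\xi_{kj}(m)=a(t_m)\big(b(t_0)+\dots+b(t_{m-1})\big)$. Consequently
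\[
\xi_{kj}(m)/\xi_{kj}(1)\to\gamma_{kj}(m):=\alpha^{m-1}(1+\beta+\dots+\beta^{m-1}).
\]
This equals $m$ if $\alpha=\beta=1$, and is bounded in $m$ otherwise. Let $\pi_{kj}=\lim\xi_{kj}(1)^2/B_1\in[0,1]$, which exists by (F3), and let $Q(m)=\sum_{j,k}\pi_{kj}\gamma_{kj}(m)^2$. Then $Q(m)=Am^2+O(1)$ as $m\to\infty$, for some $A\ge0$. On the other hand, \eqref{linear} and \eqref{hell} give $Q(m)\le m\le6Q(m)$ for all $m$. The first inequality forces $A=0$, and the second then fails for large $m$.
\end{proof}

For each set $E$ of index pairs that supports an encoder, let $I_E$ be the minimum of $I(T;Y)$ over the encoders supported in $E$. We call these values, at most $2^{MN}$ in number, the \emph{exceptional thresholds}. They depend only on $P_{XY}$ and $N$.

\begin{theorem}\label{main}
Every run of the ABP algorithm has the following properties.
\begin{itemize}
\item[(a)] $\sum_n\Vert\bw^{(n+1)}-\bw^{(n)}\Vert_1<\infty$. Hence $\bw^{(n)}$ converges to a feasible encoder $\bw^*$, $\br^{(n)}\to\br^*=\br(\bw^*)$, and $\bz_j^{(n)}\to\bz_j^*=\bz_j(\bw^*)$ whenever $r_j^*>0$.
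\item[(b)] If $I$ is not exceptional, then $\lambda^{(n)}\to\lambda^*\in(0,\infty)$ and $(\bw^*,\br^*,\bz^*,\lambda^*)$ satisfies the KKT conditions \eqref{KKT}. When $r_j^*=0$, the column $\bz_j^*$ is a suitable accumulation point of $\bz_j^{(n)}$.
\item[(c)] There is $\tau>0$, independent of the initialization, such that $\bw^*$ is a global minimizer whenever $F(\bw^{(n)})<R(I)+\tau$ for some $n\ge1$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) By \eqref{descent}, $F(\bw^{(n)})$ decreases to some $F^*$. Put $e_n=F(\bw^{(n)})-F^*$ and $\Delta_n=e_n-e_{n+1}$. If some $e_n$ vanishes, \eqref{descent} shows that the run is constant from then on. Otherwise Lemma~\ref{lower} gives, for large $n$,
\[
\sqrt{\Delta_n}\le\psi(e_n)\Delta_n\le\int_{e_{n+1}}^{e_n}\psi(t)\,dt ,
\]
so $\sum_n\sqrt{\Delta_n}<\infty$. By \eqref{descent} and Pinsker's inequality, $\Vert\bw_i^{(n+1)}-\bw_i^{(n)}\Vert_1\le\sqrt{2\Delta_n/p_i}$. The remaining claims follow by continuity.

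(b) We first show that $\lambda^{(n)}\not\to0$. Let $L_n=\lambda^{(n)}\max_{i,j}d_{ij}^{(n-1)}$. The update gives $e^{-L_n}\le w_{ji}^{(n)}/r_j^{(n-1)}\le e^{L_n}$. It follows that $L_n\ge f(\bw^{(n)},\br^{(n-1)})\ge I$ and $z_{kj}^{(n)}\ge q_ke^{-2L_n}$. Hence
\[
L_{n+1}\le\lambda^{(n+1)}\big(2L_n+\max_k\log(1/q_k)\big).
\]
If $\lambda^{(n)}\to0$, this forces $L_n\to0$, contrary to $L_n\ge I$. Since $\lambda^{(n+1)}S(\bw^{(n)})\to0$ by \eqref{descent}, we conclude that $S(\bw^*)=0$.

Let $E$ be the support of $\bw^*$. On $E$ we have $z_{kj}^*\ge p_iw_{ji}^*s_{ki}$, so $d_{ij}^{(n)}\to d_{ij}^*<\infty$. Suppose that $d_{ij}^*$ depends only on $i$ there. Then every encoder $\bv$ supported in $E$ has $S(\bv)\ge g(\bv,\bz^*)=g(\bw^*,\bz^*)=S(\bw^*)=0$. This means $I=I_E$, which is excluded. So there are $i,j,l$ with $w_{ji}^*,w_{li}^*>0$ and $d_{ij}^*\ne d_{il}^*$. The relation
\begin{equation}\label{ratio}
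\lambda^{(n+1)}\big(d_{il}^{(n)}-d_{ij}^{(n)}\big)=\log\frac{w_{ji}^{(n+1)}\,r_l^{(n)}}{w_{li}^{(n+1)}\,r_j^{(n)}}
\end{equation}
shows that $\lambda^{(n)}$ has a finite limit $\lambda^*$, which is positive by the previous paragraph.

Now $e^{-\lambda d_{ij}}=\prod_kz_{kj}^{\lambda s_{ki}}$ is at most one and is continuous in $(\lambda,\bz_j)$ for $\lambda>0$. So the normalizers $Z_i$ converge, and their limits are positive because $d_{ij}^*$ is finite on $E$. Passing to the limit in the update gives the formula for $\bw^*$ in \eqref{KKT}. If $r_j^*=0$, the ratio $r_j^+/r_j=\sum_ip_ie^{-\lambda d_{ij}}/Z_i$ is at most one at infinitely many steps. Take for $\bz_j^*$ an accumulation point of $\bz_j$ along these steps.

(c) Take $\tau$ and $\psi$ from Lemma~\ref{lower} with $F^*=R(I)$. If $F(\bw^{(n)})-R(I)$ decreased to some $e\in(0,\tau)$, then $\Delta_n\ge\psi(e)^{-2}$ for all large $n$, which is impossible.
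\end{proof}

\section{Analytical Examples}\label{examples}

This section shows why the statement of \cite{ABP} has to be modified. It is not used in the proofs above.

\subsection{A KKT Limit That Is Not a Local Minimum}

Let $X=(X_1,X_2)$ consist of independent fair bits. Let $Y=(X_1,Y_2)$, where $Y_2$ is $X_2$ erased with probability $1/2$. Form $T=(T_1,T_2)$ by sending $X_1$ and $X_2$ through independent binary symmetric channels of capacities $a$ and $b$. Then
\[
I(T;X)=a+b,\qquad I(T;Y)=a+b/2 .
\]
For any $0<I<\frac12\log2$, the encoder $\bw$ with $(a,b)=(0,2I)$ is positive and has $S(\bw)=0$. Its marginal is uniform, and $e^{-2d}=\frac1{16}P_{T_2|X_2}$. Hence $\bw[2]=\bw$, and the run started at $(\br(\bw),\bz(\bw))$ is constant. However, the encoders with capacities $(a,2I-2a)$ are feasible, tend to $\bw$ as $a\downarrow0$, and have the smaller objective $2I-a$. Their marginals and decoders also converge to those of $\bw$, so the limit of the run is not a local minimum of \eqref{SR}.

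\subsection{Failure under Random Initialization}

At an exceptional threshold, an open set of initializations can lead to a limit that is neither a local minimum nor a KKT point. Let $M=3$, $N=K=2$, $p=(\frac15,\frac25,\frac25)$ and $(s_{1i})_i=(0,\frac12,\frac78)$. Write
\[
(w_{11},w_{12},w_{13})=(1-a,\ \tfrac12+x,\ b),\qquad y=a+b .
\]
Let $\bar\bw$ be the encoder with $x=y=0$, and choose $I$ so that $S(\bar\bw)=0$. Then $\bar\br=(\frac25,\frac35)$ and $(\bar z_{11},\bar z_{12})=(\frac14,\frac34)$, so that $(\bar d_{i2}-\bar d_{i1})_i=(1,0,-\frac34)\log3$. Expanding $S=g(\cdot,\bar\bz)+B(\cdot,\bar\bz)$ and $F$ near $\bar\bw$ gives
\begin{align*}
S(\bw)&=-\big(\tfrac15a+\tfrac3{10}b\big)\log3+c_1x^2+O(|x|^3+|x|y+y^2),\\
F(\bw)&=F(\bar\bw)+c_2x+O\big(x^2+y\log(1/y)\big),
\end{align*}
where $c_2=\frac25\log\frac32$, and $c_1>0$ because $\partial z_{11}/\partial x\ne0$. Taking $y=0$ and small $x<0$ shows that $\bar\bw$ is not a local minimum. It also violates \eqref{KKT}, since $\bar d_{21}=\bar d_{22}$ while $\bar w_{12}\ne\bar r_1$.

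Fix a small $\rho>0$; the constants below do not depend on it. Feasible encoders with $|x|,y\le\rho$ have $y=O(x^2)$, and hence $F=F(\bar\bw)+c_2x+o(x)$. Let
\[
U=\{\bw\in\cW:\ 0<x<\rho,\ \ y<\rho,\ \ F(\bw)<F(\bar\bw)+c_2\rho/2\}.
\]
This set contains the points with $a=b=x^3$ and $x>0$ small. For $\bw\in U$, the segment from $\bw$ to $\bw^+$ lies in $\cW$, because the affine minorant $g(\cdot,\bz(\bw))$ of $S$ is nonnegative at both ends. By convexity, $F\le F(\bw)$ on the segment. It therefore cannot reach $x=\rho$, where $F$ is too large, or $y=\rho$, which is infeasible, or $x=0$, which would force $y=0$. Thus $\bw^+\in U$.

By Theorem~\ref{main}(a), a run in $U$ has a limit $\bw^*$. Suppose that its coordinate $x$ is positive. For $(i,j,l)=(2,1,2)$, the right side of \eqref{ratio} is $\log\frac32+O(\rho)$, while $d_{22}^*-d_{21}^*=O(x)$. So $\lambda^{(n)}\ge c_3/x$ for large $n$, with $c_3>0$. The same relation for $i=1,3$ then gives $y=O(e^{-c_3/(2x)})$ in the limit. Hence $S(\bw^*)>0$, contradicting $\lambda^{(n+1)}S(\bw^{(n)})\to0$. Every run in $U$ therefore converges to $\bar\bw$, and \eqref{ratio} shows that $\lambda^{(n)}\to\infty$.

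Finally, the root in the first step is simple, so it persists and varies continuously with $(\br^{(0)},\bz^{(0)})$. All initializations near $(\br(\bw),\bz(\bw))$ with $\bw\in U$ thus give $\bw^{(1)}\in U$, and converge to $\bar\bw$.

\section{Conclusion}

We proved that the ABP encoders converge along a path of finite length, for every finite source and every positive threshold. The proof applies one divergence identity along a curve that does not oscillate. Outside finitely many thresholds the limit is a KKT point, but it need not be a local minimum. Whether the decoder of a symbol of vanishing probability must also converge is not settled here.

\end{document}
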